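# Continuity as Error Correction in Multi-Kink Quantile Regression with Common Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Motivated by the multi-kink quantile regression (MKQR) model of Sun, Wan, Zhang and Zhong (2024), we ask whether the common structure of a panel can be recovered when some segments are too short to be found in any one individual's data. We consider $m$ individuals with $n$ independent observations each, bounded covariates, and coefficients taken from fixed but unknown finite sets. In this model a wrong slope displaces the rest of the curve, so continuity acts as an error-correcting code. Suppose that shared kink points, placed uniformly at random, create $K$ cells, with $K$ large. For configurations of probability close to one, the minimax squared error is of order $K^4/n^2$ when $K^3\le n\le K^4$ and $m\ge K\log K$. It is at least of order $K/n$ if continuity, the shared slopes or the shared kinks are given up. We also find the sharp panel length for exact recovery, in the worst case over group memberships and error laws, when $m$ is large enough and every shared value is used by a positive fraction of individuals. A single short segment of length $h$ requires order $h^{-2}\log m$ observations. With three or more slopes and unshared kinks, it requires at least order $h^{-3}\log m$.

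**Keywords:** Common structure, exact recovery, homogeneity pursuit, minimax rate, multi-kink quantile regression, panel data.

## 1 Introduction

A model for panel data has to allow for differences among individuals without using too many parameters. Homogeneity pursuit does so by assuming that the coefficients take a few unknown values. A standard method estimates the coefficients first, sorts the estimates and then divides them into groups (Ke, Fan and Wu, 2015; Ke, Li and Zhang, 2016; Wang, Phillips and Su, 2018). Sun et al. (2024) brought this method to the kink regression models of Hansen (2017) and Zhong, Wan and Zhang (2022). Their model has two special features. Slopes are shared across segments as well as across individuals, and the segments of each curve must join continuously at shared kink points.

Their procedure begins by fitting each individual separately. Their Remark 2 notes that the series must be long enough for these fits to rank the parameters correctly, and their limit theorem for the pooled estimator takes the numbers of kinks as given. This leaves the question of whether separate fits need to succeed at all.

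There is reason to think that they do not. Within a segment of length $h$, a wrong slope causes a squared error of order $h^3$. A separate fit can confine the damage to that segment by moving the neighbouring kinks. Under the common structure the kinks cannot move, and continuity carries the mistake forward as a level shift of order $h$, whose squared error is of order $h^2$. With many kinks, however, a later mistake can nearly cancel an earlier one. The difficulty is to count the patterns of mistakes that nearly cancel.

We carry out this count and obtain three results, under the independence and regularity conditions of Section 4. First, for $K$ cells created by typical random kinks, the minimax risk is of order $K^4/n^2$ when $K^3\le n\le K^4$ and $m\ge K\log K$. In this range it decreases as the inverse *square* of the panel length. Second, for one short segment and for typical random kinks, we find the worst-case panel length for exact recovery with its sharp constant. This needs sufficiently many individuals, with every shared value in frequent use. Third, the $n^{-2}$ rate is lost if any one of continuity, shared slopes and shared kinks is removed. Our estimator is not told the shared values, their numbers, or any individual's number of kinks.

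Several earlier results are close to ours. Shen, Han and Han (2022) showed that the minimax rate for linear splines with $K\ge4$ pieces and free knots is $K\log(en/K)/n$ in Gaussian regression, with or without continuity. Behr and Munk (2017) obtained exponentially small classification errors in linear models with a finite-alphabet design, under a separation condition. Wang et al. (2024) related exact recovery of coefficient groups in linear regression to the least loss in fit caused by a wrong grouping. Our minimum distance plays the same role, but the $n^{-2}$ rate arises where that distance is too small for exact recovery. Kaddoura (2026) studies a different problem, kinks in the time path of panel coefficients. That continuity gives a finite-alphabet signal memory is the principle of continuous-phase modulation (Anderson, Aulin and Sundberg, 1986), and summing over error patterns is a classical device of coding theory (Viterbi, 1971). To our knowledge, its consequences for homogeneity pursuit and the rate for random kinks have not been studied.

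Section 2 describes the model and Section 3 the estimator. Section 4 states the results, and Section 5 gives an example and the limitations. All proofs are in the Supplement that follows.

## 2 Modelling Strategy

We observe $y_{ij}=q_i(w_{ij})+e_{ij}$ for $i=1,\dots,m$ and $j=1,\dots,n$, and write $N=mn$. Here $w=(x,z)$, where $x\in[0,1]$ is the threshold covariate and $z\in\mathbb R^p$. The conditional $\tau$th quantile of $e_{ij}$ is zero.

A *dictionary* $\theta$ consists of four nondecreasing lists: $N_c$ intercepts, $N_\alpha$ slopes, $N_\gamma$ coefficient values and $N_t$ kink points. The first three lie in $[-B,B]$, for a known integer $B$, and the last lies in $[0,1]$. Its *size* $s(\theta)$ is the total number of entries.

Put $K=N_t+1$, $t_0=0$ and $t_K=1$. The interval $[t_{k-1},t_k]$ is the $k$th *cell*, and $h_k$ is its length. A *label* $\ell$ selects, by position in the lists, an intercept $\mu$, a slope $a_k$ for each cell, and the components of a vector $\gamma\in\mathbb R^p$. It defines the continuous curve

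$$
q_{\theta,\ell}(w)=\mu+\sum_{k=1}^K a_k\{\min(x,t_k)-\min(x,t_{k-1})\}+z^{\mathrm T}\gamma. \tag{2.1}
$$

We assume that $q_i=q_{\theta,\ell_i}$ for an unknown dictionary $\theta$ and unknown labels $\ell_i$. This is model (2.1)–(2.3) of Sun et al. (2024). Individual $i$ has a kink at $t_k$ exactly when $a_k\ne a_{k+1}$ in its label. The labels therefore determine every individual's number of kinks $K_i$ and all four partitions of their common structure.

Write $\|g\|^2=Eg(w)^2$. Let $\mathcal D$ be the set of nonzero functions $q_{\theta,\ell}-q_{\theta,\ell'}$, and define

$$
d=\min_{g\in\mathcal D}\|g\|,\qquad Z(\lambda)=\sum_{g\in\mathcal D}e^{-\lambda\|g\|^2},\qquad H=\sum_{k=1}^K h_k^{-1/2}. \tag{2.2}
$$

In coding terms, $d$ is the minimum distance and $Z$ is the distance enumerator. Let $\Delta$ be the smallest gap between slopes and $h_{\min}=\min_kh_k$. Changing the slope on one cell shows that $d\le\Delta h_{\min}$.

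## 3 Estimation Procedure

Let $\rho_\tau(v)=v\{\tau-1(v<0)\}$, and let $S$ be a known upper bound on $s(\theta)$. Let $\Theta$ be the set of dictionaries of size at most $S$ whose entries are multiples of $N^{-3}$. Fix $\eta\in(0,1/2]$. Split each individual's data into $n_2=\lceil\eta n\rceil$ validation observations and $n_1=n-n_2$ training observations. Ties are broken by a fixed rule.

**Stage 1. Label fitting.** For each $\vartheta\in\Theta$ and each $i$, let $\tilde\ell_i(\vartheta)$ minimize $\sum_j\rho_\tau\{y_{ij}-q_{\vartheta,\ell}(w_{ij})\}$ over the training observations. Denote the fitted curve by $\tilde q_i^{\vartheta}$ and its total loss on the validation observations by $V_i(\vartheta)$.

**Stage 2. Dictionary selection.** Let $\hat\theta$ minimize $\sum_iV_i(\vartheta)$ over $\Theta$. The estimated curves are $\hat q_i=\tilde q_i^{\hat\theta}$.

**Stage 3. Final labels.** For each $i$, consider the dictionaries for which $\sum_{i'\ne i}V_{i'}(\vartheta)$ is within $S\log^2N$ of its minimum. Let $\hat\theta_{-i}$ be one of smallest size among them, and set $\hat\ell_i=\tilde\ell_i(\hat\theta_{-i})$.

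We say that *exact recovery* occurs if, for every $i$, $\hat\theta_{-i}$ has the same list lengths as $\theta$ and $\hat\ell_i=\ell_i$. On this event, pooled quantile regression under the estimated structure coincides with the oracle estimator that knows the structure.

**Remark 1.** No slope is estimated from a single segment. Validation is used because it reduces the cost of the search in Stage 2 to $\log|\Theta|$, although the number of possible label assignments is exponential in $mK$.

## 4 Asymptotic Properties

We use the following conditions, where $f$, $L$ and $\pi_0$ are positive constants.

**(C1)** All observations are independent, and they are identically distributed within individuals. The law of $w$ is common to all individuals. The density of $x$ lies in $[1/L,L]$, $|z|\le L$, and the eigenvalues of $E\operatorname{Var}(z\mid x)$ are at least $1/L$.

**(C2)** The conditional distribution functions of the errors satisfy, for all $u$,
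$$f|u|-Lu^2\le|F_i(u\mid w)-\tau|\le L|u|.$$

**(C3)** The entries within each true list are distinct. The first three lists are fixed, with $N_\alpha\ge2$. The kink points lie in $(0,1)$ and may change with $(m,n)$. Also $s(\theta)\le S\le\min(LK,n)$.

**(C4)** Each intercept, coefficient value and kink point is used by at least $\pi_0m$ individuals. Each slope is used by at least $\pi_0m$ individuals on some cell of length at least $1/(2K)$.

The error laws may differ across individuals and need have no moments. Condition (C4) is used only for exact recovery. Put

$$\kappa=\frac{f}{\tau(1-\tau)},\qquad I=\frac{f^2}{\tau(1-\tau)}.$$

*Laplace errors* are errors independent of $w$ with density $f\exp\{-\kappa\rho_\tau(u)\}$. We take $L\ge\max(f,I/2)$, so that they satisfy (C2).

The letters $c$ and $C$ denote positive constants that may depend on the fixed quantities in the conditions and theorems, but not on $m$, $n$, $K$, the kink points or the labels. The risk of an estimator is $R=m^{-1}\sum_iE\|\hat q_i-q_i\|^2$. We first bound it for arbitrary kink points.

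**Theorem 4.1 (Arbitrary kink points).** *Under (C1)–(C3), the estimator of Stage 2 satisfies*

$$R\le C\,\frac{\log\{1+Z(cn)\}}{n}+C\,\frac{K\log N}{N}.$$

The first term is the cost of the labels and the second is the cost of the dictionary. The trivial bound $\log(1+Z)\le CK$ gives the rate $K/n$ for the first term. For most kink configurations it is much smaller.

**Theorem 4.2 (Random kink points).** *Fix $\varepsilon_0\in(0,1)$. For all large $K$ there is a set $\mathcal T_K$ of kink configurations, of probability at least $1-\varepsilon_0$ when the $K-1$ kinks are independent and uniform on $(0,1)$, with the following properties. Let the kinks belong to $\mathcal T_K$, let $n\ge K^3$, and assume (C1)–(C3).*

*(1) For all labels, the estimator of Stage 2 satisfies*

$$R\le C\,\frac{K^4}{n^2}\,e^{-cn/K^4}+C\,\frac{K\log N}{N}.$$

*(2) Under Laplace errors, for any estimator, even one that knows $\theta$, there are labels for which*

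$$R\ge c\,\frac{K^4}{n^2}\,e^{-Cn/K^4}.$$

*In particular, the minimax risk is of order $K^4/n^2$ if $K^3\le n\le K^4$ and $m\ge K\log K$.*

Informally, about $K^2u$ cells are shorter than $u$, and they are separated by stretches of length about $1/(K^2u)$. A level shift of size $u$ escapes notice on such a stretch when $nu^2/(K^2u)\lesssim1$. Mistakes therefore survive only on cells shorter than about $K^2/n$, and the risk is the square of this length.

We turn next to exact recovery.

**Theorem 4.3 (Exact recovery).** *Assume (C1)–(C3), $m\to\infty$ and $d\to0$. Fix $\varepsilon\in(0,1)$.*

*(1) Suppose that (C4) holds and*

$$m\,Z\{(1-\varepsilon)n_1I/8\}\to0,\qquad \frac{KH^2\log^2N}{Nd^2}\to0. \tag{4.1}$$

*Then Stage 3 achieves exact recovery with probability tending to one.*

*(2) Suppose that $nId^2/8\le(1-\varepsilon)\log m$ and the errors are Laplace. For any procedure there are labels for which the probability of recovering all labels tends to zero. This remains true if $\theta$ is known and the first $\lfloor m/2\rfloor$ labels are known and arbitrary.*

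For small $\pi_0$, the known labels in part (2) can be chosen so that (C4) holds. The two parts meet at

$$n^*=\frac{8\tau(1-\tau)\log m}{f^2d^2}.$$

**Corollary 4.4 (Sharp panel length).** *Assume (C1)–(C4) and $m\to\infty$, and fix $\varepsilon\in(0,1)$. In each case below, Stage 3 with a sufficiently small $\eta$ achieves exact recovery with probability tending to one if $n\ge(1+\varepsilon)n^*$. Recovery is impossible in the sense of Theorem 4.3(2) if $n\le(1-\varepsilon)n^*$.*

*(a) $K$ is fixed, one cell of length $h$ shrinks to a point $t\in(0,1)$, the other lengths are bounded below, and $mh/\log^2N\to\infty$. Here $d^2\sim\Delta^2h^2P(x>t)$.*

*(b) $K\to\infty$, the kinks belong to $\mathcal T_K$, and $m/(K^4\log^2N)\to\infty$. Here $n^*\asymp K^4\log m$.*

Finally, we show that these gains require all three parts of the model.

**Theorem 4.5 (Relaxed models).** *Assume (C1), (C3) and Laplace errors, and let $\theta$ be known. Consider three enlargements of the model:*

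- *(i) the curves may jump at the points $t_k$;*
- *(ii) the slopes may be any numbers between the smallest and largest slopes of $\theta$;*
- *(iii) each individual may have up to $N_t$ kink points of its own.*

*(1) If the kinks of $\theta$ belong to $\mathcal T_K$ and $n\ge K^3$, the minimax risk in each enlargement is at least $cK/n$, for every $m$.*

*(2) Suppose that $N_\alpha\ge3$ and an interior cell has length $h$. In enlargement (iii), no estimator of $K_1$ is uniformly consistent if $nh^3\to0$. No estimator of $(K_1,\dots,K_m)$ is uniformly consistent if $m\to\infty$ and $nh^3\le c\log m$.*

Part (2) covers any rule that counts kinks from one individual's data and is meant to work wherever those kinks lie. The preliminary stage of Sun et al. (2024) is such a rule, and their refinement (3.6) can only lower its count. Every configuration in $\mathcal T_K$ has an interior cell of length $O(K^{-2})$. With three or more slopes, such rules thus need at least order $K^6\log m$ observations per individual, whereas order $K^4\log m$ suffices under Corollary 4.4(b).

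## 5 An Example and Discussion

Consider Corollary 4.4(a) with uniform $x$ and the three slopes $\alpha$, $\alpha+\Delta$ and $\alpha+2\Delta$. The sharp panel length is

$$n^*\sim\frac{8\log m}{I\Delta^2h^2(1-t)}.$$

Now take a curve with these three slopes before, on and after the short cell. If kinks are not shared, it competes with a curve that has a single kink at the midpoint of the cell. Their squared distance is $\Delta^2h^3/12$. By Lemma A.3, counting everyone's kinks then needs at least $\{96-o(1)\}\log m/(I\Delta^2h^3)$ observations.

The ratio of the two leading terms is $12(1-t)/h$. It equals 120 for a central segment covering 5% of the range. This is a comparison of asymptotic thresholds, not a finite-sample guarantee.

The results rely on exact sharing and on independence over time. We do not claim that the logarithm in $K\log N/N$, or the conditions on $m$, are optimal. The procedure runs in polynomial time for bounded $K$, but its search is exponential in $K$. Whether an efficient algorithm attains the same bounds for growing $K$ remains open.

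# Supplement

## A Preliminary Results

For $g=u(x)+z^{\mathrm T}\gamma$, condition (C1) gives $\|g\|^2\ge|\gamma|^2/L$ and $\|u\|\le\|g\|+L|\gamma|$. Hence

$$\|g\|^2\asymp\int_0^1u^2+|\gamma|^2. \tag{A.1}$$

If $g$ is a difference of two curves from any dictionaries, then $g$ is bounded by a constant and $u$ is $2B$-Lipschitz. Taking $\|\cdot\|_\infty$ over $[0,1]\times\{|z|\le L\}$, we get

$$\|g\|^2\ge c\|g\|_\infty^3. \tag{A.2}$$

Also $|\mathcal D|\le e^{CK}$ and $\log|\Theta|\le CS\log N$.

If $\vartheta$ has the same list lengths as $\theta$, put $\delta(\vartheta)=\max_\ell\|q_{\vartheta,\ell}-q_{\theta,\ell}\|_\infty$. Let $t_k'$ be its kinks, and let $\delta_0$ be the largest difference between corresponding entries of the other lists. By (2.1),

$$\delta(\vartheta)\le C\Big(\delta_0+\sum_k|t_k'-t_k|\Big). \tag{A.3}$$

Rounding the entries of $\theta$ down gives $\theta^\circ\in\Theta$ with $\delta(\theta^\circ)\le CN^{-2}$.

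For $n'$ observations of one individual, define

$$W(g)=\sum_j\big[\rho_\tau\{e_{ij}-g(w_{ij})\}-\rho_\tau(e_{ij})\big].$$

**Lemma A.1.** *Let $g$ be a fixed difference of two curves, and put $\lambda_0=\kappa/2$. There is a constant $\lambda_1>0$ such that*

- *(a) $Ee^{\lambda W(g)}\le\exp(C_\lambda n'\|g\|^2)$ for every $\lambda>0$;*
- *(b) $Ee^{-\lambda_1W(g)}\le\exp(-cn'\|g\|^2)$;*
- *(c) $Ee^{-\lambda_0W(g)}\le\exp\{-(I/8-C\|g\|_\infty)n'\|g\|^2\}$.*

*Proof.* Condition on $w$ and write $g=g(w)$. By the identity of Knight (1998), one summand of $W$ is $D=-g\psi+Q$, where

$$\psi=\tau-1(e\le0),\qquad Q=\int_0^g\{1(e\le u)-1(e\le0)\}\,du.$$

Here $|D|\le|g|$, $0\le Q\le|g|$, $E\psi=0$ and $E\psi^2=\tau(1-\tau)$. Since $ED=EQ=\int_0^g\{F_i(u\mid w)-\tau\}\,du$, condition (C2) and the monotonicity of $F_i$ give

$$cg^2\le ED\le Lg^2/2,\qquad ED\ge fg^2/2-L|g|^3/3.$$

Parts (a) and (b) follow from $Ee^{\lambda D}\le1+\lambda ED+\lambda^2g^2e^{|\lambda g|}$, on averaging over $w$ and using independence.

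For (c), note that $|D^2-g^2\psi^2|\le3|g|Q$, so $ED^2=\tau(1-\tau)g^2+O(|g|^3)$. Taylor expansion gives

$$Ee^{-\lambda_0D}\le1-\tfrac12\lambda_0fg^2+\tfrac12\lambda_0^2\tau(1-\tau)g^2+C|g|^3=1-\tfrac18Ig^2+C|g|^3.$$

Average over $w$ again. ∎

For $J\subseteq\{1,\dots,m\}$, let $W_J(\vartheta)$ be $\sum_{i\in J}V_i(\vartheta)$ minus the validation loss of the true curves of these individuals. Put $A_J(\vartheta)=n_2\sum_{i\in J}\|\tilde q_i^\vartheta-q_i\|^2$.

**Lemma A.2.** *For fixed $J$, with probability at least $1-2N^{-3}$, all $\vartheta\in\Theta$ satisfy*

$$cA_J(\vartheta)-CS\log N\le W_J(\vartheta)\le CA_J(\vartheta)+CS\log N.$$

*Proof.* Condition on the training data, so that the fitted curves are fixed. Multiply the bounds in Lemma A.1(a) and (b) over $i\in J$. Apply Markov's inequality with failure probability $N^{-3}/|\Theta|$ for each bound, and sum over $\Theta$. ∎

**Lemma A.3.** *Under Laplace errors, let $P_0$ and $P_1$ be the laws of $n$ observations from two curves with difference $g$. Then*

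$$\mathrm{KL}(P_0,P_1)\le nI\|g\|^2/2,\qquad \int\min(dP_0,dP_1)\ge\exp\{-nI\|g\|^2/8-\kappa\sqrt n\,\|g\|\}.$$

*Suppose that at least $m/2$ individuals independently receive either curve with probability $1/2$. If $m\to\infty$ and $nI\|g\|^2/8\le(1-\varepsilon)\log m$, the probability that any procedure identifies all their curves tends to zero.*

*Proof.* The log likelihood ratio is $\kappa W(g)$. The error density is at most $f$, so its mean is at most $\kappa nf\|g\|^2/2=nI\|g\|^2/2$.

Let $P$ be the law for the midpoint curve, and put $\Lambda_j=\log(dP/dP_j)$. Under $P$, each $\Lambda_j$ has mean at most $nI\|g\|^2/8$ and standard deviation at most $\kappa\sqrt n\|g\|/2$. The second bound follows from Jensen's inequality applied to $\int\min(dP_0,dP_1)=E_P\exp\{-\max(\Lambda_0,\Lambda_1)\}$.

In the last assertion, the Bayes error for one individual is therefore at least $p_m=m^{-1+\varepsilon-o(1)}$. By independence, all curves are identified with probability at most $(1-p_m)^{m/2}\to0$. ∎

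## B Typical Kink Points

**Lemma B.1.** *Let the $K-1$ kinks be independent and uniform. There are constants $c$, $C$ and $M_0$ such that, for large $K$, the following hold together with probability at least $1-\varepsilon_0$.*

*(i) For all $\lambda>0$, $\log\{1+Z(\lambda)\}\le C(K^4/\lambda)e^{-c\lambda/K^4}$.*

*(ii) Some interior cell has length at most $CK^{-2}$. Also $d\asymp K^{-2}$ and $H\le CK^{3/2}$.*

*(iii) For each power of two $M\in[M_0,K/3]$, there is $\bar h\asymp M/K^2$ such that at least $cM$ cells have lengths in $[\bar h/2,\bar h]$. Each is flanked on both sides by intervals of length at least $c/M$. All these cells and intervals have disjoint interiors.*

*(iv) There are at least $cK$ disjoint triples of consecutive cells whose lengths all lie in $[1/(2K),4/K]$.*

We define $\mathcal T_K$ to be the set of configurations with these properties.

*Proof.* Write $h_k=\xi_k/T$, where the $\xi_k$ are independent standard exponential variables and $T=\sum_k\xi_k$. The event $K/2\le T\le2K$ has probability tending to one. We bound the quantities of interest on this event by functions of the $\xi_k$, and take expectations of those functions without conditioning.

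*Step 1. A lower bound for each difference.* Consider first those $g\in\mathcal D$ whose intercept and $z$-coefficients vanish. Such a function is determined by its slopes $\nu=(\nu_1,\dots,\nu_K)\ne0$. Each $\nu_k$ takes at most $N_\alpha^2$ values, and nonzero values have modulus at least $\Delta$.

Let $k_1<\dots<k_r$ be the nonzero positions, and put $k_{r+1}=K+1$. Define

$$b_j=k_{j+1}-k_j-1,\qquad U_j=\sum_{l\le j}\nu_{k_l}\xi_{k_l},\qquad G_j=\sum_{k_j<k<k_{j+1}}\xi_k.$$

On the $b_j$ cells following cell $k_j$, the function equals $U_j/T$. On cell $k_j$, the integral of its square is at least $\Delta^2h_{k_j}^3/12$. Therefore

$$\|g\|^2\ge c_0K^{-3}Q_\nu,\qquad Q_\nu=\sum_{j=1}^r(\xi_{k_j}^3+U_j^2G_j).$$

With $\sigma=c_0\lambda/K^3$, these functions contribute at most $Y(\sigma)=\sum_{\nu\ne0}e^{-\sigma Q_\nu}$ to $Z(\lambda)$.

*Step 2. Counting cancellations.* The $G_j$ are independent of one another and of $\xi_{k_1},\dots,\xi_{k_r}$. Condition on them, and integrate out $\xi_{k_r},\dots,\xi_{k_1}$ in that order. The $j$th term of $Q_\nu$ involves no $\xi_{k_l}$ with $l>j$.

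If $b_j=0$, keep only $\xi_{k_j}^3$ in the $j$th term. The integral is at most $\int_0^\infty e^{-\sigma u^3}du\le\sigma^{-1/3}$.

If $b_j\ge1$, keep only $U_j^2G_j$. Given the earlier variables, $U_j$ has density at most $1/\Delta$, so the integral is at most $C(\sigma G_j)^{-1/2}$. Since $G_j$ has the gamma law with shape $b_j$, we have $EG_j^{-1/2}\le Cb_j^{-1/2}$. Consequently

$$Ee^{-\sigma Q_\nu}\le\prod_{j=1}^r\omega(b_j),\qquad \omega(0)=\sigma^{-1/3},\quad \omega(b)=C(\sigma b)^{-1/2}\ \ (b\ge1).$$

The sequence $(b_1,\dots,b_r)$ determines the nonzero positions, and $\sum_jb_j\le K$. Thus, for any $\beta>0$,

$$EY(\sigma)\le e^{\beta K}\sum_{r\ge1}\varphi^r,\qquad \varphi=N_\alpha^2\sum_{b\ge0}\omega(b)e^{-\beta b}\le C\{\sigma^{-1/3}+(\sigma\beta)^{-1/2}\}.$$

Choose $\beta=C_1/\sigma$ with $C_1$ large. Then $\varphi\le1/2$ for all $\sigma$ above a constant $\sigma_0$. Alternatively, choose $\beta=1/K$ and $\sigma=AK$ with $A$ large. These choices give

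$$EY(\sigma)\le e^{C_1K/\sigma}\quad(\sigma\ge\sigma_0),\qquad EY(AK)\le CA^{-1/3}. \tag{B.1}$$

*Step 3. Proof of (i).* By Markov's inequality, $Y(\sigma)$ exceeds $Ae^{(C_1+1)K/\sigma}$ with probability at most $e^{-K/\sigma}/A$. These probabilities sum to at most $1/A$ over $\sigma=2^{-j}K\ge\sigma_0$, $j\ge0$. Fix $A$ large and use (B.1) and the monotonicity of $Y$. With probability at least $1-\varepsilon_0/4$,

$$Y(AK)\le1/4,\qquad \log\{1+Y(\sigma)\}\le CK/\sigma\quad(2\sigma_0\le\sigma\le AK).$$

Every $g\in\mathcal D$ not treated in Step 1 has $\|g\|^2\ge c$ by (A.2). Together these contribute at most $e^{CK-c\lambda}$, which is below $1/4$ when $\sigma\ge\sigma_0$ and $K$ is large. For $\sigma<2\sigma_0$, we use $\log(1+Z)\le CK$. This proves (i) for $\lambda\le\lambda_*=AK^4/c_0$, and shows that $Z(\lambda_*)\le1/2$. For $\lambda\ge\lambda_*$,

$$Z(\lambda)\le Z(\lambda_*)^{\lambda/\lambda_*}\le2^{-\lambda/\lambda_*},$$

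which completes (i).

*Step 4. The remaining properties.* The inequality $e^{-\lambda_*d^2}\le Z(\lambda_*)\le1/2$ gives $d\ge cK^{-2}$. The minimum of the interior $\xi_k$ is exponential with rate $K-2$. Also $H=T^{1/2}\sum_k\xi_k^{-1/2}$, and $E\xi_1^{-1/2}<\infty$. With $d\le\Delta h_{\min}$, these facts give (ii) outside a further event of probability at most $\varepsilon_0/4$. Property (iv) follows from the law of large numbers for triples with all $\xi_k\in[1,2]$.

For (iii), let $b=\lfloor K/(3M)\rfloor$, and take $M$ disjoint blocks of $3b$ consecutive cells. Call a block good if its first $b$ variables $\xi_k$ and its last $b$ variables each sum to at least $b/2$, and one of its middle $b$ variables lies in $[1/(2b),1/b]$.

Each sum condition has probability at least $1/8$ by the Paley–Zygmund inequality. The middle condition has probability at least $1-e^{-1/(2e)}$. Blocks are therefore independently good with probability at least some $p_0>0$.

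By Chebyshev's inequality, fewer than $p_0M/2$ blocks are good with probability at most $4/(p_0M)$. The sum over powers of two $M\ge M_0$ is at most $\varepsilon_0/4$ for large $M_0$. Select one qualifying middle cell from each good block, and put $\bar h=1/(bT)$. The parts of the block on its two sides have lengths at least $b/(2T)\ge1/(24M)$. ∎

## C Proofs of the Theorems

### Proof of Theorem 4.1

Put $\tilde g=q_{\theta,\tilde\ell_i(\theta^\circ)}-q_i$, which belongs to $\mathcal D\cup\{0\}$. The check loss is 1-Lipschitz, so the minimizing property in Stage 1 gives $W(\tilde g)\le2n_1\delta(\theta^\circ)\le C$ on the training sample. By Lemma A.1(b), there is $c_1>0$ such that

$$P(\tilde g=g)\le C\exp(-2c_1n\|g\|^2),\qquad g\in\mathcal D.$$

Hence $E\exp(c_1n\|\tilde g\|^2)\le1+CZ(c_1n)$. Jensen's inequality yields

$$E\|\tilde q_i^{\theta^\circ}-q_i\|^2\le Cn^{-1}\log\{1+Z(c_1n)\}+CN^{-4}.$$

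Take $J=\{1,\dots,m\}$ in Lemma A.2. Since $W_J(\hat\theta)\le W_J(\theta^\circ)$, we have $A_J(\hat\theta)\le CA_J(\theta^\circ)+CS\log N$ outside an event of probability at most $2N^{-3}$. On that event the squared errors are bounded by a constant. Divide by $mn_2$ and take expectations. ∎

### Proof of Theorem 4.2

Part (1) follows from Theorem 4.1 and Lemma B.1(i).

For (2), we give the individuals independent, identically distributed labels. As $\theta$ is known, the other individuals carry no information about a given label. It suffices to bound the Bayes risk for one individual.

Let $c_2\le1/3$ be a small constant. Suppose first that the largest power of two $M\le c_2K^4/n$ exists and is at least $M_0$. Since $n\ge K^3$, we have $M\le K/3$. Arrange the cells of Lemma B.1(iii), from left to right, into $r\asymp M$ triples, discarding at most two cells. By increasing $M_0$, we may assume $r\ge64$.

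Choose slopes $\alpha$ and $\alpha+\Delta$ from the dictionary. Give all unselected cells slope $\alpha$. Give each selected cell a sign and the corresponding slope $\alpha+\Delta/2\pm\Delta/2$. Keep the intercept and $\gamma$ fixed.

Let $v$ be the running sum of the signed lengths of the selected cells. The first sign in each triple is free. Each of the next two signs is chosen opposite to the current value of $v$, and negative if $v=0$. Such a step replaces $|v|$ by at most $\max(|v|-\bar h/2,\bar h)$. By induction, $|v|\le\bar h$ after each triple, and $|v|\le2\bar h$ throughout.

Any two resulting curves therefore differ by at most $2\Delta\bar h$. By Lemma A.3, their Kullback–Leibler divergence is at most

$$Cn\bar h^2\le CnM^2/K^4\le Cc_2M.$$

By the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9), there are at least $2^{r/8}$ vectors of free signs, any two of which differ in at least $r/8$ positions. At each such position, the difference of the two curves changes by at least $\Delta\bar h/2$ across the cell. It is constant on both flanks, so its modulus is at least $\Delta\bar h/4$ on one of them. The squared distance between the curves is thus at least $c\,r\bar h^2/M\ge c\bar h^2$.

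Fano's inequality states that, among $A$ laws with pairwise divergences at most $D$, the average testing error is at least $1-(D+\log2)/\log A$. For small $c_2$, this is at least $1/2$ here. The Bayes risk under the uniform prior is therefore at least $c\bar h^2\asymp K^4/n^2$.

In the remaining case, $n\ge cK^4$. Use two equally likely labels at distance $d\asymp K^{-2}$. By Lemma A.3, the Bayes risk is at least

$$\frac{d^2}{4}\int\min(dP_0,dP_1)\ge cK^{-4}e^{-Cn/K^4}\ge c\,\frac{K^4}{n^2}e^{-Cn/K^4}.$$

Finally, if $n\le K^4$ and $m\ge K\log K$, then $m/\log N\ge cK$. Hence $K\log N/N\le C/n\le CK^4/n^2$, which proves the last assertion. ∎

### Proof of Theorem 4.3

Part (2) is Lemma A.3 applied to two labels at distance $d$. For part (1), we first show that an accurate dictionary gives correct labels, and then that accurate curves force an accurate dictionary.

**Lemma C.1.** *Under the assumptions of Theorem 4.3(1), let $\delta_m=o(d)$. Then $P\{\tilde\ell_i(\vartheta)\ne\ell_i\}=o(1/m)$, uniformly over $i$ and over nonrandom $\vartheta$ with the list lengths of $\theta$ and $\delta(\vartheta)\le\delta_m$.*

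*Proof.* The first condition in (4.1) gives $me^{-n_1Id^2/8}\to0$. Since $d\to0$ and $d\le\Delta/K$, it follows that $n/\log m\to\infty$ and $n/K\to\infty$.

Put $g_\ell=q_{\theta,\ell}-q_i$ and $g'_\ell=q_{\vartheta,\ell}-q_i$. For $\ell\ne\ell_i$, we have $\|g'_\ell\|\ge\{1-o(1)\}\|g_\ell\|$ uniformly. Fix a small $\zeta>0$ and set $u=\zeta n_1d^2$. An error requires either $W(g'_{\ell_i})\ge u$, or $W(g'_\ell)\le u$ for some $\ell\ne\ell_i$.

By Lemma A.1(a) with $\lambda=I/\zeta$, the first event has probability at most $\exp(-In_1d^2+C_\zeta n_1\delta_m^2)=o(1/m)$.

For a wrong label with $\|g'_\ell\|_\infty\le\zeta$, Lemma A.1(c) gives

$$P\{W(g'_\ell)\le u\}\le\exp\{\lambda_0\zeta n_1d^2-(I/8-C\zeta)n_1\|g'_\ell\|^2\}\le\exp\{-(1-\varepsilon)n_1I\|g_\ell\|^2/8\},$$

provided $\zeta$ is small and $m$ is large. These bounds sum to $o(1/m)$ by (4.1).

Every other wrong label has $\|g'_\ell\|^2\ge c\zeta^3$ by (A.2). By Lemma A.1(b), their total contribution is at most $\exp(CK+\lambda_1\zeta n_1d^2-c\zeta^3n_1)=o(1/m)$. ∎

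**Lemma C.2.** *Assume (C1), (C3) and (C4). There is $c_3>0$ with the following property. Let $s(\vartheta)\le s(\theta)$ and $0<r\le c_3h_{\min}^{3/2}$. Suppose that, for all but fewer than $\pi_0m$ individuals, some curve of $\vartheta$ is within distance $r$ of $q_i$. Then $\vartheta$ has the list lengths of $\theta$, and $\delta(\vartheta)\le CrH$.*

*Proof.* Call the approximated individuals good. By (C4), every true entry is used by a good individual, and every slope is so used on a cell of length at least $1/(2K)$. We apply (A.1) throughout.

Take a good individual with a kink at $t_k$. On the interval of radius $h_{\min}/4$ around $t_k$, the integrated squared distance from the $x$-part of its curve to any affine function is at least $\Delta^2(h_{\min}/4)^3/24$. For small $c_3$, $\vartheta$ must therefore have a kink entry in this open interval.

These intervals are disjoint, so $\vartheta$ has at least $N_t$ kink entries. By the size restriction, it has at most $s_0=N_c+N_\alpha+N_\gamma$ others. The middle half of each true cell thus contains an interval of length at least $h_k/\{2(s_0+1)\}$ on which every curve of $\vartheta$ is affine in $x$.

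Comparing slopes on these intervals shows that every true slope is within $CrK^{3/2}\le Cc_3$ of a slope of $\vartheta$. Every true coefficient value is within $Cr$ of one of $\vartheta$. By (A.2), every true intercept is within $Cr^{2/3}$ of one of $\vartheta$.

For small $c_3$, distinct true entries are matched with distinct entries, in the same order. Each list of $\vartheta$ is therefore at least as long as the true one. The size restriction forces all the lengths to be equal, and $|t'_k-t_k|<h_{\min}/4$ for every $k$.

For a good individual, let $D_k$ be the difference between the $k$th affine pieces in $x$ of the approximating and true curves, extended to the real line. Both pieces are in force on the middle half of cell $k$. It follows that

$$|D_k|\le Crh_k^{-1/2}\ \text{ on cell }k,\qquad |D_k'|\le Crh_k^{-3/2}\le Cc_3.$$

Evaluating $D_1$ at zero improves the intercept bound to $CrH$.

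Suppose that the individual has a kink at $t_k$. The difference between the $(k+1)$th and $k$th approximating pieces vanishes at $t'_k$ and has slope of modulus at least $\Delta/2$. At $t_k$ it equals $D_{k+1}(t_k)-D_k(t_k)$. Hence

$$|t'_k-t_k|\le Cr\big(h_k^{-1/2}+h_{k+1}^{-1/2}\big).$$

Since $H\ge K^{3/2}$ by Jensen's inequality, (A.3) gives the result. ∎

We now complete the proof. By (4.1), $Nd^2\to\infty$, so $\delta(\theta^\circ)=o(d)$. Lemmas C.1 and A.2 show that, with probability tending to one, $\tilde\ell_i(\theta^\circ)=\ell_i$ for every $i$, and the inequalities of Lemma A.2 hold for all $m$ sets $J=\{i':i'\ne i\}$.

On this event $A_J(\theta^\circ)\le C$, so

$$W_J(\theta^\circ)-\min_{\vartheta\in\Theta}W_J(\vartheta)\le CS\log N\le S\log^2N$$

for large $N$. Thus $\theta^\circ$ is a candidate in Stage 3. Consequently $s(\hat\theta_{-i})\le s(\theta)$, and Lemma A.2 gives $A_J(\hat\theta_{-i})\le CS\log^2N$.

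Put $r^2=C_2K\log^2N/N$ with $C_2$ large. Fewer than $\pi_0m/2$ members of $J$ have fitted curves under $\hat\theta_{-i}$ at distance more than $r$ from their true curves. Counting $i$ as a further exception leaves fewer than $\pi_0m$ exceptions.

By (4.1), $rH=o(d)$. Since $d\le\Delta h_{\min}$ and $H\ge h_{\min}^{-1/2}$, we also have $r=o(h_{\min}^{3/2})$. Lemma C.2 now shows that every $\hat\theta_{-i}$ has the true list lengths and satisfies $\delta(\hat\theta_{-i})\le CrH=o(d)$.

Finally, $\hat\theta_{-i}$ is independent of the data of individual $i$. By Lemma C.1, the probability that it has these two properties while $\hat\ell_i\ne\ell_i$ is $o(1/m)$. Summing over $i$ completes the proof. ∎

### Proof of Corollary 4.4

In case (a), a difference whose only nonzero component is a slope $\nu$ on the short cell has squared norm $\nu^2h^2\{P(x>t)+o(1)\}$. All other differences have norm bounded below by (A.2). This gives the formula for $d$. Also $|\mathcal D|\le C$ and $KH^2\le C/h$.

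In case (b), Lemma B.1 gives $d\asymp K^{-2}$, $KH^2\le CK^4$ and $Z(1/d^2)\le C$.

In both cases, $Z(\lambda)\le Z(1/d^2)e^{1-\lambda d^2}\le Ce^{-\lambda d^2}$ for $\lambda\ge1/d^2$. If $n\ge(1+\varepsilon)n^*$, choose $\eta$ and $\varepsilon'$ so that $(1-\eta)(1-\varepsilon')(1+\varepsilon)>1$. The first condition in (4.1) then holds with $\varepsilon'$. The second follows from $nd^2\ge c\log m$ and the stated condition on $m$. Theorem 4.3 gives both assertions. ∎

### Proof of Theorem 4.5

For (1), take the triples in Lemma B.1(iv). Put $u=c_4\sqrt{K/n}\le c_4/K$, with $c_4$ small. On each triple we allow one optional perturbation.

- In (i), raise the curve by $u$ on the middle cell.
- In (ii), start from the constant slope $\alpha+\Delta/2$. Add a trapezoid that rises by $u$ on the first cell and returns to zero on the third. The slopes change by at most $2Ku\le\Delta/2$.
- In (iii), start from slopes $\alpha+\Delta$, $\alpha$, $\alpha+\Delta$ on the three cells. Move both inner kinks to the right by $u/\Delta\le1/(4K)$.

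Each perturbation $g$ vanishes outside its triple, is bounded by $u$, and equals $u$ on an interval of length at least $1/(4K)$. Hence $\|g\|^2\asymp1/n$.

Following Assouad's argument, include the perturbations independently with probability $1/2$, across triples and individuals. Conditional on all other choices, the Bayes risk on one triple is at least $(\|g\|^2/4)\int\min(dP_0,dP_1)$. By Lemma A.3, this is at least $c/n$. Summing over the $cK$ triples proves (1).

For (2), choose slopes $\alpha<\alpha'<\alpha''$. Let the first curve have these slopes before, on and after the given cell. Let the second change directly from $\alpha$ to $\alpha''$, at the point of the cell that makes the two curves agree outside it. The curves have two kinks and one kink, respectively, and their difference satisfies $\|g\|^2\le Ch^3$. If $nh^3\to0$, Lemma A.3 shows that their laws merge in total variation. Its last assertion proves the claim for $nh^3\le c\log m$. ∎
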